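# On a Short Proof of the Learnability of Multiclass Partial Concept Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the Daniely–Shalev-Shwartz (DS) dimension characterizes PAC learnability of partial concept classes over arbitrary label spaces. The proof has two components. First, one homogeneous linear system and Hall's marriage theorem produce a predictor with at most $d$ leave-one-out mistakes, where $d$ is the DS-dimension. Second, the learner reorders its sample so that a block of examples is predicted correctly in sequence. One application of Markov's inequality then controls the risks in both the realizable and the agnostic case. No menus, boosting, minimax theorem or sample compression are used. The resulting sample complexities, $O((d+\log(1/\delta))/\varepsilon)$ and $O((d\log(2/\varepsilon)+\log(1/\delta))/\varepsilon^2)$, imply those of Xu et al. (2026).

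## 1. Introduction

Partial concept classes (Alon et al., 2021) express assumptions on data, such as a margin, by leaving concepts undefined on some inputs. With finitely many labels, their learnability is governed by the Natarajan dimension (Kalavasis et al., 2022). For arbitrary label spaces, the main theorem of Xu et al. (2026, Theorems 4.11 and 4.12) states that a partial class is learnable exactly when its DS-dimension $d$ is finite. It gives the realizable and agnostic upper bounds

$$
O\!\left(\frac{d^{3/2}\log^3(d^{3/2}/\varepsilon)+\log(1/\delta)}{\varepsilon}\right),\qquad
O\!\left(\frac{d^{3/2}\log^3(d^{3/2}/\varepsilon)+\log(1/\delta)}{\varepsilon^2}\right),
\tag{1}
$$

and the lower bound $\Omega((d+\log(1/\delta))/\varepsilon)$ in both cases.

Their proof adapts the two-stage compression scheme of Brukhim et al. (2022). A shorter route now starts from the density theorem of Pabbaraju (2026), which rests on a multivariate spanning lemma of Hanneke et al. (2026). This suggests a first question.

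> **Question 1**
>
> *Can a good leave-one-out predictor be obtained directly from the definition of a pseudo-cube?*

It can. We attach an unknown univariate polynomial to each label pattern. If Hall's condition fails, a linear system in these polynomials has a nonzero solution, and that solution exhibits a large pseudo-cube. This proves the density theorem in a few lines (Appendix A.1).

A leave-one-out guarantee must still be turned into a high-probability guarantee, also for distributions that are not realizable. The usual method boosts the predictor into a compression scheme.

> **Question 2**
>
> *Does this last step require boosting and compression?*

It does not. We count the orderings of a sample along which the predictor makes no mistake, and let the learner adopt one of them. The resulting inequality (Theorem 4.4) yields both bounds in (1), with $d$ in place of $d^{3/2}$ and fewer logarithms. We also prove the lower bounds and identify the degenerate classes that must be excluded from them.

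### 1.1. Related Works

**Multiclass learning theory.** The DS-dimension is due to Daniely & Shalev-Shwartz (2014), and Brukhim et al. (2022) proved that it characterizes learnability of total classes. The table compares our proof with the shortest earlier route that we know.

| Step | Earlier route | This paper |
|---|---|---|
| Density is at most $d$ | Spanning lemma by interpolation, induction and peeling (Hanneke et al., 2026), then a basis count in each direction (Pabbaraju, 2026) | One linear system |
| Leave-one-out predictor | Orientation and compactness | The same step, as one use of Hall's theorem |
| PAC bounds | Weak learner, boosting or minimax, compression, generalization of compression schemes (David et al., 2016) | Reordering and Markov's inequality, then a vote or validation |
| Optimal realizable rate | A separate argument with two martingale tail bounds (Aden-Ali et al., 2023) | No further argument |

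Our contribution is the proof. Lemma 4.1 and, for total classes, Theorem 4.2 and the optimal realizable rate are results of Pabbaraju (2026). We do not claim that our agnostic rate is optimal. Bounds refined by the Natarajan dimension appear in Cohen et al. (2025) and Pabbaraju (2026).

**Partial concept classes.** The earlier route carries over to partial classes by discarding patterns that contain an undefined value, as in Alon et al. (2021). We treat undefined values in the same way. For binary partial classes, Zou (2026) obtains an agnostic bound without logarithmic loss, using chaining.

**Origins of the techniques.** Passing to a minimal set with a nonzero marginal is the device of Frankl & Pach (1983) for the Sauer–Shelah lemma. With scalar weights it gives a dual form of the spanning lemma. Our polynomial weights make it give the density bound directly. The predictor is a one-inclusion predictor (Haussler et al., 1994), described through matchings as in Asilis et al. (2024). Reading a sample both backwards and forwards, and voting over its long prefixes, come from Aden-Ali et al. (2023). Validating prefix predictors goes back to Littlestone (1989), and David et al. (2016) also use a largest realizable subsample. To our knowledge, the polynomial weights and the reordering argument are new.

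## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$. For a set $W$ of functions, $W_I=\{w|_I:w\in W\}$ is the set of their restrictions to $I$. For a sequence $S$, we write $S_{<t}$ for its first $t-1$ entries and $S_{-i}$ for $S$ with entry $i$ deleted. Like Xu et al. (2026), we take measurability for granted. It is automatic for countable spaces and for discrete distributions.

### 2.1. Partial Concept Classes

Fix a nonempty class $\mathbb H\subseteq(\mathcal Y\cup\{\star\})^{\mathcal X}$, where $\star\notin\mathcal Y$ means "undefined" and $\mathcal Y$ may be infinite. A *pattern* on a finite set $F\subseteq\mathcal X$ is a map $F\to\mathcal Y$. The set of *realizable patterns* on $F$ is
$$\mathbb H[F]=\{h|_F:h\in\mathbb H\}\cap\mathcal Y^F .$$

**Definition 2.1** (DS-dimension). A *pseudo-cube* on $F$ is a finite nonempty set $C$ of patterns on $F$ such that, for all $u\in C$ and $x\in F$, some $u'\in C$ differs from $u$ at $x$ and nowhere else. The dimension $\mathrm{DS}(\mathbb H)$ is the supremum of $|F|$ over all $F$ such that $\mathbb H[F]$ contains a pseudo-cube.

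### 2.2. PAC Learning Problem

A sample $S=((x_i,y_i))_{i\le n}\in(\mathcal X\times\mathcal Y)^n$ is *realizable* if some $h\in\mathbb H$ has $h(x_i)=y_i$ for all $i$. A distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$ is *realizable* if, for every $n$, a sample $S\sim\mathcal D^n$ is almost surely realizable. The risk of $g$ is $R(g)=\Pr_{(x,y)\sim\mathcal D}[g(x)\ne y]$, so $\star$ always counts as a mistake. Put $R^*=\inf_{h\in\mathbb H}R(h)$.

**Definition 2.2** (Sample complexity). Let $\varepsilon,\delta\in(0,1)$. Then $\mathcal M_{re}(\varepsilon,\delta)$ is the least sample size at which some learner attains risk at most $\varepsilon$ with probability at least $1-\delta$, for every realizable $\mathcal D$. The quantity $\mathcal M_{ag}(\varepsilon,\delta)$ is defined likewise, with risk at most $R^*+\varepsilon$ for every $\mathcal D$. The class is *learnable* in either setting if the corresponding quantity is always finite.

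We use two classical results.

**Theorem 2.3** (Hall, 1948). *Consider an indexed family, possibly infinite, of finite sets. If for every finite $j$ the union of any $j$ members has at least $j$ elements, then the family has a system of distinct representatives.*

**Theorem 2.4** (Hoeffding, 1963). *The frequency of an event in $n$ i.i.d. trials is within $\eta$ of its probability, except with probability at most $2e^{-2n\eta^2}$.*

## 3. Motivating Phenomena

This section describes the two ideas informally. The proofs do not depend on it.

### 3.1. Cancellation Produces Pseudo-cubes

Give signed weights to finitely many patterns, and suppose that forgetting any one coordinate makes all the weights cancel. A pattern of nonzero weight then needs a neighbor of nonzero weight in every direction. The support of the weights, if nonempty, is therefore a pseudo-cube. Any nonzero weighting can be brought to this state by forgetting coordinates for as long as something survives.

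### 3.2. Reordering Can Replace Compression

A compression scheme of size $d$ fails with probability about $\binom nd(1-\varepsilon)^{n-d}$ (Littlestone & Warmuth, 1986). Finite DS-dimension does not provide schemes of bounded size (Pabbaraju, 2024), but the same expression arises in another way.

Suppose that a predictor makes at most $d$ leave-one-out mistakes on realizable samples. Then in at least a $1/\binom nd$ fraction of the orderings of such a sample, each example after the first $d$ is correctly predicted from its predecessors. Insisting on such an ordering inflates probabilities by a factor of about $\binom nd$ at most. On i.i.d. data, predictors of risk above $\varepsilon$ succeed $n-d$ times in a row with probability at most $(1-\varepsilon)^{n-d}$.

## 4. A Direct Proof of the DS Characterization

### 4.1. Upper Bounds of Sample Complexity

Throughout this subsection, $d=\mathrm{DS}(\mathbb H)<\infty$.

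**Component I: a leave-one-out predictor.** The DS-dimension enters the upper bounds only through the following lemma.

**Lemma 4.1** (Density). *If $|F|=n>d$ and $W\subseteq\mathbb H[F]$ is finite, then*
$$\sum_{x\in F}|W_{F\setminus\{x\}}|\ \ge\ (n-d)\,|W|.$$

The proof is in Appendix A.1. The inequality is Hall's condition for giving each pattern exclusive ownership of $n-d$ of its $n$ one-point deletions. We predict a missing label by consulting the owner.

**Theorem 4.2.** *There is a map $A$ from samples to $\mathcal Y^{\mathcal X}$, insensitive to the order of its input, such that every realizable sample $S$ has at most $d$ indices $i$ with $A(S_{-i})(x_i)\ne y_i$.*

The proof is in Appendix A.2.

**Component II: reordering the sample.** Fix integers $d\le s<k\le n$.

**Definition 4.3** (Chain). A sample $S$ of length $n$ is a *chain* if $A(S_{<t})(x_t)=y_t$ for all $s<t\le k$. We write $\mathcal O(S)$ for the set of distinct rearrangements of $S$, and $\phi(S)$ for the fraction of them that are chains.

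For each set $\mathcal O=\mathcal O(S)$, fix once and for all a map $T\mapsto\widehat T$ that distributes the members of $\mathcal O$ as evenly as possible among the chains in $\mathcal O$. Each chain then has at most $\lceil1/\phi(S)\rceil\le2/\phi(S)$ preimages. If $\mathcal O$ contains no chain, use the identity map. This is a deterministic version of shuffling until a chain appears.

---

**Algorithm 1** Reorder and predict

**Input:** A sample $S$ of length $n$, and the parameters $s,k$.

1. Replace $S$ by $\widehat S$.
2. Return the predictors $g_t=A(\widehat S_{<t})$ for $s<t\le k$.

---

**Theorem 4.4.** *Let $\mathcal D$ be any distribution, let $S\sim\mathcal D^n$, and let $m$ be the length of a longest realizable subsequence of $S$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$
\prod_{t=s+1}^{k}\bigl(1-R(g_t)\bigr)\ \ge\ \frac{\delta}{2}\cdot\frac{\binom mk}{\binom nk}\cdot\prod_{t=s+1}^{k}\Bigl(1-\frac dt\Bigr).
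\tag{2}
$$

The proof is in Appendix B.

**Composition: two choices of parameters.** In the realizable case we take $n=k=2s$ and output a plurality vote of the $g_t$. In the agnostic case we take $s=d$ and $k\approx\varepsilon n/6$, and select one $g_t$ on a validation sample.

**Theorem 4.5.** *If $1\le d<\infty$, then deterministic learners achieve*
$$
\mathcal M_{re}(\varepsilon,\delta)\le2\left\lceil\frac{3d+2\ln(2/\delta)}{\varepsilon}\right\rceil,
\qquad
\mathcal M_{ag}(\varepsilon,\delta)=O\!\left(\frac{d\log(2/\varepsilon)+\log(1/\delta)}{\varepsilon^2}\right).
$$
*In particular, the bounds (1) hold.*

The calculation is in Appendix C. If $d=0$, no point receives two different labels from $\mathbb H$. A total function extending all the concepts then solves both problems without data.

### 4.2. Lower Bounds of Sample Complexity

Call $\mathbb H$ *nontrivial* if two realizable patterns on some two-point set differ at exactly one point. Every class with $\mathrm{DS}(\mathbb H)\ge2$ is nontrivial.

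**Theorem 4.6.** *Let $\varepsilon,\delta\le1/8$ and $d=\mathrm{DS}(\mathbb H)\ge1$. Then*
$$\mathcal M_{ag}(\varepsilon,\delta)=\Omega\!\left(\frac{d+\log(1/\delta)}{\varepsilon}\right),$$
*and the same bound holds for $\mathcal M_{re}(\varepsilon,\delta)$ if $\mathbb H$ is nontrivial. If $d=\infty$, both quantities are infinite.*

The proof is in Appendix D.

**About the nontriviality condition.** Xu et al. (2026) state their lower bound without this condition, but it is necessary. Suppose that $\mathbb H$ is trivial, as is the class of constant functions. Given one example and a point $x$, at most one label at $x$ forms a realizable pair with that example. Predicting this label has risk zero almost surely under any realizable distribution, so $\mathcal M_{re}\le1$. Theorem 4.6 thus covers every class for which the lower bounds are true.

Together with the case $d=0$, Theorems 4.5 and 4.6 show that **$\mathbb H$ is PAC learnable, in either setting, if and only if $\mathrm{DS}(\mathbb H)<\infty$.**

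## 5. Conclusion

The DS characterization for partial classes follows from counting the roots of a polynomial and the orderings of a sample. The first count verifies Hall's condition. The second converts the resulting predictor into realizable and agnostic learners. It would be interesting to know whether an equally short argument removes the factor $\log(2/\varepsilon)$ from the agnostic bound.

## References

Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., and Zhivotovskiy, N. Optimal PAC bounds without uniform convergence. *FOCS*, 2023.

Alon, N., Hanneke, S., Holzman, R., and Moran, S. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.

Asilis, J., Devic, S., Dughmi, S., Sharan, V., and Teng, S.-H. Regularization and optimal multiclass learning. *COLT*, 2024.

Brukhim, N., Carmon, D., Dinur, I., Moran, S., and Yehudayoff, A. A characterization of multiclass learnability. *FOCS*, 2022.

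Cohen, A., Erez, L., Hanneke, S., Koren, T., Mansour, Y., Moran, S., and Zhang, Q. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. arXiv:2511.12659, 2025.

Daniely, A. and Shalev-Shwartz, S. Optimal learners for multiclass problems. *COLT*, 2014.

David, O., Moran, S., and Yehudayoff, A. Supervised learning through the lens of compression. *NeurIPS*, 2016.

Ehrenfeucht, A., Haussler, D., Kearns, M., and Valiant, L. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82, 1989.

Frankl, P. and Pach, J. On the number of sets in a null $t$-design. *European Journal of Combinatorics*, 4, 1983.

Hall, M., Jr. Distinct representatives of subsets. *Bulletin of the AMS*, 54, 1948.

Hanneke, S., Meng, Q., Moran, S., and Shaeiri, A. An optimal Sauer lemma over $k$-ary alphabets. arXiv:2604.12952, 2026.

Haussler, D., Littlestone, N., and Warmuth, M. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115, 1994.

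Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

Kalavasis, A., Velegkas, G., and Karbasi, A. Multiclass learnability beyond the PAC framework: Universal rates and partial concept classes. *NeurIPS*, 2022.

Littlestone, N. From on-line to batch learning. *COLT*, 1989.

Littlestone, N. and Warmuth, M. Relating data compression and learnability. Manuscript, 1986.

Pabbaraju, C. Multiclass learnability does not imply sample compression. *ALT*, 2024.

Pabbaraju, C. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

Xu, J., Zou, X., Gong, X., and Liu, W. On learnability and disambiguation of multiclass partial concept classes. *ICML*, 2026.

Zou, L.-Y. The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946, 2026.

## A. The Leave-one-out Predictor and Associated Proofs

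### A.1. The Density Bound

*Proof of Lemma 4.1.* Identify $F$ with $[n]$, and suppose that the inequality fails. Attach to each $w\in W$ an unknown real polynomial $p_w$ of degree less than $n-d$. For $I\subseteq[n]$ and $u\in W_I$, let $p_u$ be the sum of $p_w$ over all $w\in W$ that extend $u$. Impose the equations
$$p_v(i)=0\qquad\text{for all } i\in[n]\text{ and } v\in W_{[n]\setminus\{i\}}.$$
These are fewer than $(n-d)|W|$ homogeneous linear equations in $(n-d)|W|$ coefficients, so we may fix a nonzero solution. Choose an inclusion-minimal $I\subseteq[n]$ for which
$$C=\{u\in W_I:\ p_u\text{ is not the zero polynomial}\}$$
is nonempty. Such a set exists because $[n]$ qualifies. Let $u\in C$ and $i\in[n]$.

- If $i\notin I$, then $p_u$ is a sum of polynomials $p_v$ with $v\in W_{[n]\setminus\{i\}}$, so $p_u(i)=0$. The nonzero polynomial $p_u$ therefore has at least $n-|I|$ roots. Its degree is less than $n-d$, so $|I|>d$.
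- If $i\in I$, sum $p_{u'}$ over all $u'\in W_I$ that agree with $u$ outside $i$. The sum is $p_{u|_{I\setminus\{i\}}}$, which is zero by minimality. Since $p_u\ne0$, another term is nonzero. Hence some $u'\in C$ differs from $u$ exactly at $i$.

So $C\subseteq\mathbb H[I]$ is a pseudo-cube on more than $d$ points, a contradiction. $\square$

### A.2. Construction of the Predictor

*Proof of Theorem 4.2.* Let $|F|=n>d$. For each $w\in\mathbb H[F]$, take $n-d$ copies of the $n$-element set $\{w|_{F\setminus\{x\}}:x\in F\}$. A finite subfamily arising from the set of patterns $W$ has at most $(n-d)|W|$ members, and its union has $\sum_x|W_{F\setminus\{x\}}|$ elements. By Lemma 4.1 and Theorem 2.3, distinct representatives exist. Say that $w$ *owns* the representatives of its copies. Then $w$ owns $n-d$ of its $n$ restrictions, and no restriction has two owners in $\mathbb H[F]$. Fix such a choice for every $F$ with $|F|>d$.

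A realizable sample $T$ defines a pattern $v$ on its set $E$ of instances. Put $A(T)(x)=v(x)$ if $x\in E$. Put $A(T)(x)=w(x)$ if $x\notin E$ and $v$ has an owner $w\in\mathbb H[E\cup\{x\}]$. In all other cases, including unrealizable $T$, output a fixed label. The order of $T$ plays no role.

Let $S$ be realizable, with pattern $w$ on its set $F$ of instances. If $x_i$ occurs more than once in $S$, then $A(S_{-i})(x_i)=y_i$. If it occurs once, the same holds whenever $w$ owns $w|_{F\setminus\{x_i\}}$. Ownership fails for at most $d$ points of $F$, trivially so when $|F|\le d$. $\square$

## B. The Reordering Inequality

*Proof of Theorem 4.4.* **Counting chains.** Fix $S$ and the $m$ indices of a longest realizable subsequence. Permute the $n$ indices uniformly at random. The resulting sample is uniform on $\mathcal O(S)$. With probability $\binom mk/\binom nk$, its first $k$ positions are all filled from the fixed indices, and so form a realizable sample.

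On this event, condition on the set of these $k$ indices, and reveal positions $k,k-1,\dots,s+1$ in turn. Position $t$ receives a uniform choice among the $t$ indices not yet placed. By Theorem 4.2, at most $d$ of these are mispredicted from the other $t-1$. Hence
$$
\phi(S)\ \ge\ \frac{\binom mk}{\binom nk}\prod_{t=s+1}^k\Bigl(1-\frac dt\Bigr).
\tag{3}
$$

**The cost of reordering.** Define
$$
Z(S)=\prod_{t=s+1}^k\frac{\mathbb 1\bigl(A(S_{<t})(x_t)=y_t\bigr)}{1-R(A(S_{<t}))},
$$
with the conventions $0/0=0\cdot\infty=0$ and $1/0=\infty$. Under $S\sim\mathcal D^n$ the case $1/0$ has probability zero, and the factor with index $t$ has conditional mean at most $1$ given $S_{<t}$. Thus $\mathbb E\,Z(S)\le1$.

The bound on the number of preimages of a chain gives
$$\phi(S)\sum_{T\in\mathcal O(S)}Z(\widehat T)\ \le\ 2\sum_{T\in\mathcal O(S)}Z(T).$$
Given $\mathcal O(S)$, the i.i.d. sample $S$ is uniform on that set, and $\phi$ is constant there. Therefore $\mathbb E[\phi(S)Z(\widehat S)]\le2$. By Markov's inequality, $\phi(S)Z(\widehat S)\le2/\delta$ with probability at least $1-\delta$.

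On this event,
$$\prod_{t=s+1}^k(1-R(g_t))\ \ge\ \frac{\delta}{2}\,\phi(S).$$
Indeed, this is trivial if $\phi(S)=0$. Otherwise $\widehat S$ is a chain, and the left side equals $1/Z(\widehat S)$. Now (2) follows from (3). $\square$

## C. Upper Bounds of Sample Complexity

*Proof of Theorem 4.5.* **Realizable case.** Run Algorithm 1 with $s=\lceil(3d+2\ln(2/\delta))/\varepsilon\rceil$ and $n=k=2s$. Almost surely $m=n$. Since $d/s\le1/2$ and $1-a\ge4^{-a}$ on $[0,1/2]$, the right side of (2) is at least $(\delta/2)4^{-d}$. The left side is at most $\exp(-\sum_tR(g_t))$. So with probability at least $1-\delta$,
$$\sum_tR(g_t)\le d\ln4+\ln(2/\delta)\le\varepsilon s/2 .$$
A plurality vote of the $s$ predictors errs only where at least half of them err. Its risk is therefore at most $\frac2s\sum_tR(g_t)\le\varepsilon$.

**Agnostic case.** Set
$$
\eta=\frac\varepsilon6,\qquad s=d,\qquad k=\left\lceil\frac{6d\ln(1/\eta)+2\ln(4/\delta)}{\eta}\right\rceil,\qquad n=\left\lceil\frac k\eta\right\rceil .
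$$
The choice of $k$ ensures that
$$\delta/4\ \ge\ \eta^{-3d}e^{-\eta k/2}.\tag{4}$$
Run Algorithm 1 on $S\sim\mathcal D^n$, and output the first $g_t$ with the fewest mistakes on $n$ further examples. The total sample size $2n$ has the claimed order.

Put $b=1-R^*-3\eta$. We may assume $b>\eta$, since otherwise $R^*+\varepsilon\ge1$. Fix $h\in\mathbb H$ with $R(h)\le R^*+\eta$. By Theorem 2.4, the error frequency of $h$ on $S$ and those of all the $g_t$ on the validation sample are within $\eta$ of the corresponding risks, except with probability at most
$$2k\,e^{-2\eta k}\le(2/\eta)\,e^{-\eta k}\le\delta/2 .$$
Here we used $\eta k\le e^{\eta k}$ and (4). With probability at least $1-\delta$, these estimates hold together with (2) for the parameter $\delta/2$. We work on this event.

The examples on which $h$ is correct form a realizable subsequence, so $m\ge(1-R^*-2\eta)n$. As $k\le\eta n$, we have $m-k\ge bn$, and hence
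$$\binom mk\Big/\binom nk\ \ge\ b^k\ \ge\ \eta^d\,b^{k-d}.$$
Moreover $\binom kd(\eta/2)^d\le(1+\eta/2)^k\le e^{\eta k/2}$, so
$$\prod_{t=d+1}^k\Bigl(1-\frac dt\Bigr)=\binom kd^{-1}\ \ge\ (\eta/2)^d\,e^{-\eta k/2}.$$
Substituting these two bounds and (4) into (2) gives
$$
\prod_{t=d+1}^k(1-R(g_t))\ \ge\ b^{k-d}\,(2\eta)^{-d}\,e^{-\eta k}\ \ge\ \bigl(be^{-\eta}\bigr)^{k-d},
$$
where the last step uses $1/(2\eta)\ge3\ge e^\eta$. Some $g_t$ therefore has $1-R(g_t)\ge be^{-\eta}\ge b-\eta$, that is, $R(g_t)\le R^*+4\eta$. Validation loses at most $2\eta$, so the output has risk at most $R^*+\varepsilon$. $\square$

## D. Lower Bounds of Sample Complexity

The arguments are standard (Ehrenfeucht et al., 1989; Daniely & Shalev-Shwartz, 2014).

*Proof of Theorem 4.6.* Suppose that a learner succeeds with $n$ examples.

**Dependence on $d$.** Let $C$ be a pseudo-cube of realizable patterns on $\{x_0,\dots,x_r\}$, where $r\ge1$. Give mass $1-8\varepsilon$ to $x_0$ and mass $8\varepsilon/r$ to each other point. Label the points by a uniformly random $w\in C$. Every resulting distribution is realizable and has $R^*=0$. Let $L\le8\varepsilon$ be the mass of the points among $x_1,\dots,x_r$ that the learner mislabels. The learner's guarantee gives $\mathbb EL\le\varepsilon+7\varepsilon\delta<2\varepsilon$.

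Suppose that $n\le r/(16\varepsilon)$. Each $x_i$ with $i\ge1$ is then absent from the sample with probability at least $1/2$. Condition on sampled instances that omit $x_i$, and on the values of $w$ outside $x_i$. This fixes the learner's input, while $w(x_i)$ remains uniform on at least two labels. So the learner errs at $x_i$ with overall probability at least $1/4$. This gives $\mathbb EL\ge2\varepsilon$, a contradiction.

Thus $n\ge(d-1)/(16\varepsilon)$ in both settings, and no finite $n$ suffices when $d=\infty$.

**Dependence on $\delta$.** We choose two distributions as follows.

- In the realizable setting, take the two patterns that witness nontriviality. Put mass $1-2\varepsilon$ on the point where they agree and mass $2\varepsilon$ on the other point. Label by either pattern.
- In the agnostic setting, $d\ge1$ provides a point with two realizable labels. Put all mass on that point, and give the two labels probabilities $\frac12+\varepsilon$ and $\frac12-\varepsilon$, in either order.

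In each case, no predictor has risk at most $R^*+\varepsilon$ under both distributions. Samples from the two distributions can be coupled to coincide with probability $(1-2\varepsilon)^n$. When they coincide, the learner, run with the same internal randomness, fails for at least one of them. Hence $2\delta\ge(1-2\varepsilon)^n\ge e^{-4\varepsilon n}$.

Combining the two parts,
$$
n\ \ge\ \max\left\{\frac{d-1}{16\varepsilon},\ \frac{\ln(1/(2\delta))}{4\varepsilon}\right\}=\Omega\!\left(\frac{d+\log(1/\delta)}{\varepsilon}\right).\qquad\square
$$
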